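\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C^1}
\newcommand{\Mah}{\mathfrak M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\title{Recovering a matrix polynomial from a large perturbation of its linearization, with bounds independent of the matrix size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
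A small perturbation of the first companion form of a matrix polynomial is strictly equivalent to the first companion form of a nearby polynomial. For a large perturbation such a polynomial may not exist, and if it exists, the transformation matrices may be ill conditioned. We show that the second difficulty occurs only near the first one, uniformly in the size of the matrices. Fix a grade $d\ge2$. Consider a pencil of the size of a first companion form, square or rectangular, regular or singular, whose coefficients have spectral norm at most one. If it lies at distance $\delta>0$ from the pencils that are not strictly equivalent to such a form, then it can be reduced to one by matrices with condition numbers at most $C_d\,\delta^{-2d(d-1)}$, where $C_d$ depends only on $d$. Conversely, the norms of the two transformation matrices always have a product of at least $c_d/\delta$. The exponent in the upper bound cannot be lowered below $d-1$, and we attain this value for complex monic quadratic polynomials. For fixed $d$ and a given lower bound on $\delta$, the proof yields a randomized algorithm that finds complex transformation matrices in exact arithmetic with polynomially many iterations on average.
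\end{abstract}

\section{Introduction}

Polynomial eigenvalue problems arise in mechanics, control and many other areas, see the surveys \cite{MaMT15,TiMe01}. The usual way to study an $m\times n$ \emph{matrix polynomial} of \emph{grade} $d$,
\[
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad A_i\in\C^{m\times n},
\]
is to replace it by a pencil, most often by its \emph{first companion form}
\begin{equation}\label{comp}
\cC_P=\lambda\begin{bmatrix}A_d&&&\\&I_n&&\\&&\ddots&\\&&&I_n\end{bmatrix}
+\begin{bmatrix}A_{d-1}&\dots&A_1&A_0\\-I_n&&&0\\&\ddots&&\vdots\\&&-I_n&0\end{bmatrix}.
\end{equation}
The complete eigenstructure of $P$, that is, its elementary divisors and minimal indices, can be read from that of $\cC_P$. Once the pencil has been modified, one needs the opposite passage. Given a pencil $\cL$, one looks for a polynomial $\widetilde P$ and nonsingular matrices $U$ and $V$ such that
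\begin{equation}\label{goal}
U\cL V=\cC_{\widetilde P}.
\end{equation}

Two kinds of results on \eqref{goal} are available. The local ones apply when $\cL$ is close to a companion form, and give $U$ and $V$ close to the identity \cite{VaDe83,DLPV18,DJKV20}. Dmytryshyn \cite{Dmyt20} computes these matrices by an iteration. In his experiments it converges well outside the radius guaranteed by the theory, but fails for large enough perturbations. The global results are algebraic. Rosenbrock's theorem \cite{Rose70} and the existence theorem of De Ter\'an, Dopico and Van Dooren \cite{DeDV15} tell for which $\cL$ the equation \eqref{goal} is solvable, but they do not bound the solution.

In this paper we give a result that is both global and quantitative. We prove that the best possible conditioning of \eqref{goal} is bounded above and below by powers of the distance from $\cL$ to the pencils for which \eqref{goal} has no solution (Theorem~\ref{main}). This is a condition number theorem in the sense of \cite{Demm87}. For fixed $m$ and $n$, compactness gives some bound in terms of this distance. The point here is that our constants and exponents depend only on the grade. In applications the grade is small, while the matrices may be arbitrarily large.

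The result is already of interest for $\cL=\lambda I-A^T$, where $A$ is $nd\times nd$ and $\|A\|\le1$. It then says that if $A$ is far from every matrix with an eigenvalue of geometric multiplicity greater than $n$, then some square block Krylov matrix $[F,AF,\dots,A^{d-1}F]$ has a condition number bounded independently of $n$ (Theorem~\ref{monic}). Such matrices are used to reduce matrix polynomials to simpler forms \cite{NTTZ18}, and the case $d=2$ is the problem of writing a first order system in second order form \cite{MeSr96}. Lower bounds for the smallest singular value of block Krylov matrices are known for Hermitian $A$ and random $F$ \cite{PeVe21,Nie22,CEMMR25}. They deteriorate with the dimension, and a random $F$ cannot give our result, see Example~\ref{exrandom}.

We choose $F$, or its analogue for a general pencil, by maximizing the product of the modulus of a determinant and the norm of the corresponding adjugate. This is a variant of the maximal volume principle \cite{GuEi96,GoTy01}. The adjugate supplies a quantitative substitute for Flanders' lemma \cite{Flan62}, which says that in a linear space of matrices every element maps the kernel of an element of maximal rank into its range.

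\section{Perturbations of linearizations and the distance to nonrecoverable pencils}

We fix $d\ge2$ and $m,n\ge1$, and put
\[
N=nd,\qquad r=m+n(d-1),
\]
so that $\cC_P$ is $r\times N$. For matrices and linear maps $\|\cdot\|$ is the spectral norm, $\sigma_1\ge\sigma_2\ge\dots$ are the singular values, and $\kappa(X)=\|X\|\|X^{-1}\|$. The norm of a pencil or of a matrix polynomial is the largest spectral norm of its coefficients. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that \emph{depends only on $d$}.

The known local result, in the form quoted in \cite[Theorem 2.1]{Dmyt20} from \cite{DLPV18}, is the following. If the Frobenius norm of $\cE$ is less than $\pi/(12d^{3/2})$, then $\cC_P+\cE$ is strictly equivalent to $\cC_{P+E}$, where $\|E\|_F\le4d(1+\|P\|_F)\|\cE\|_F$. Some restriction on $\cE$ is necessary, and the next definition measures it.

\begin{definition}
An $r\times N$ pencil $\cL$ is \emph{recoverable} if it is strictly equivalent to $\cC_P$ for some $m\times n$ matrix polynomial $P$ of grade $d$. We put
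\[
\delta(\cL)=\inf\{\|\cE\|:\ \cE\text{ is a complex pencil and }\cL+\cE\text{ is not recoverable}\}.
\]
\end{definition}

The last $d-1$ block rows of \eqref{comp} form the pencil
\[
\Lambda(\lambda)=\lambda\,[\,0\ \ I_{N-n}\,]-[\,I_{N-n}\ \ 0\,].
\]
It has full row rank at every point, including infinity, and its polynomial null vectors are $(\lambda^{d-1}x,\dots,\lambda x,x)$. Hence a recoverable pencil
\begin{itemize}
\item[(R1)] has rank at least $N-n$ at every point of $\C\cup\{\infty\}$, and
\item[(R2)] has no nonzero right null vector that is a polynomial of degree at most $d-2$.
\end{itemize}
These conditions are also sufficient, as follows from \cite{DeDV15}, but we do not use this. The zero pencil is not recoverable, so $\delta(\cL)\le\|\cL\|$. We can now state the main result.

\begin{theorem}\label{main}
Let $\cL$ be an $r\times N$ pencil and let $\delta=\delta(\cL)$.
\begin{itemize}
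\item[\rm(a)] If $\|\cL\|\le1$ and $\delta>0$, then there are a matrix polynomial $P$ of grade $d$ and nonsingular matrices $U,V$ such that $U\cL V=\cC_P$ and
\[
\|U\|,\ \|V^{-1}\|\lesssim1,\qquad \|U^{-1}\|,\ \|V\|,\ \|P\|\lesssim\delta^{-2d(d-1)} .
\]
If $\cL$ is real, then $P$, $U$ and $V$ can be chosen real.
\item[\rm(b)] If $U\cL V=\cC_P$ with nonsingular $U,V$, then $\delta\,\|U\|\|V\|\gtrsim1$. In particular, $\delta>0$ for every recoverable pencil.
\end{itemize}
\end{theorem}

As a consequence, the local theorem extends to perturbations of any size, as long as recovery is possible at all.

\begin{corollary}\label{global}
Let $\|P\|\le1$ and $\|\cE\|\le\theta$. Suppose that $\cC_P+\cE$ is recoverable, and let $\delta=\delta(\cC_P+\cE)$. Then $U(\cC_P+\cE)V=\cC_{P+E}$ for some $E$, $U$, $V$ with
\[
\max\{\|E\|,\ \|U^{\pm1}-I\|,\ \|V^{\pm1}-I\|\}\le C\,\delta^{-2d(d-1)}\|\cE\|,
\]
where $C$ depends only on $d$ and $\theta$.
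\end{corollary}

\section{Reduction to a companion form}

In this section we prove Theorem~\ref{main} and Corollary~\ref{global}. We first restate \eqref{goal} as the problem of choosing a nonsingular matrix in a linear space of matrices. The choice is made in Section~\ref{secchoice}. In Section~\ref{seccontr} we show that it has a controllability property, and in Section~\ref{secbound} we deduce a bound on its inverse. The transformation matrices are built in Section~\ref{sectr}, and Section~\ref{secalg} describes the algorithm.

It is convenient to transpose and write
\[
\cL(\lambda)^T=\lambda B-A,\qquad A,B\in\C^{N\times r}.
\]
Let $\cS_k$ be the space of homogeneous polynomials (forms) of degree $k$ in two variables $\mu,\lambda$, with the Euclidean norm of the coefficients, and let $\cS_{-1}=0$. For a linear form $\ell=a\mu+b\lambda$ put $L_\ell=aB+bA$. For a unit linear form $\ell$, we denote by $\ell'$ a unit linear form orthogonal to it. Only degrees $k\le d$ occur below. So passing from the monomials to the basis $\ell'^{\,k-j}\ell^j$ of $\cS_k$ changes norms by a factor that is bounded in terms of $d$.

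\begin{definition}
A \emph{$k$-chain} $w$ is a pair of linear maps $x_w:\cS_{k-1}\to\C^r$ and $h_w:\cS_k\to\C^N$ such that
\[
h_w(\ell q)=L_\ell\,x_w(q)\qquad\text{for all }\ell\in\cS_1,\ q\in\cS_{k-1}.
\]
A \emph{frame} is a linear map $W$ from $\C^n$ to the space of $(d-1)$-chains.
\end{definition}

In the monomial basis, a $k$-chain consists of vectors $h_0,\dots,h_k$ and $x_1,\dots,x_k$ with $Bx_j=h_{j-1}$ and $Ax_j=h_j$. Its norm is the Euclidean norm of all these vectors. A $0$-chain is a vector in $\C^N$. For $g\in\cS_j$ with $j\le k$, we define the $(k-j)$-chain $gw$ by $x_{gw}(q)=x_w(gq)$ and $h_{gw}(q)=h_w(gq)$. Clearly $\|gw\|\lesssim\|g\|\|w\|$.

A frame $W$ defines linear maps $K_W:\cS_{d-1}^n\to\C^N$ and $X_W:\cS_{d-2}^n\to\C^r$ by
\[
K_W(qe)=q\,(We),\qquad X_W(qe)=x_{We}(q),\qquad e\in\C^n .
\]
They satisfy $K_W(\ell a)=L_\ell X_Wa$. We call $W$ \emph{nonsingular} if the $N\times N$ matrix $K_W$ is nonsingular, and then write $R_W=K_W^{-1}$. Thus $R_Wh$ is a column of $n$ forms of degree $d-1$. For a rank one frame $wg^*$ we have $K_{wg^*}a=(g^*a)\,w$.

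In the monomial basis, $K_W=[H_0,\dots,H_{d-1}]$ and $X_W=[X_1,\dots,X_{d-1}]$, with $BX_j=H_{j-1}$ and $AX_j=H_j$. After transposition these relations read
\begin{equation}\label{dict}
U_2\,\cL=\Lambda Z,\qquad U_2=[X_{d-1},\dots,X_1]^T,\quad Z=[H_{d-1},\dots,H_0]^T .
\end{equation}
Hence every solution of \eqref{goal} gives a nonsingular frame, with $U_2$ formed by the last $N-n$ rows of $U$ and with $Z=V^{-1}$. If $B=I$, then $K_W$ is the block Krylov matrix $[H_0,AH_0,\dots,A^{d-1}H_0]$. Our task is to find a frame with $\|W\|\le1$ and a bounded $R_W$.

\subsection{Choice of a frame}\label{secchoice}

Until the end of Section~\ref{secbound} we assume that $\|\cL\|\le1$. We use the following quantitative versions of (R1) and (R2), in which $\alpha,\beta\in(0,1]$.
\begin{itemize}
\item[(A)] $\sigma_{N-n}(L_\ell)\ge\alpha$ for every unit $\ell$.
\item[(B)] For every unit $\ell$, every unit vector $y\in\C^N$ can be written as $y=L_\ell x+\ell'^{\,d-1}w$, where $w$ is a $(d-1)$-chain and $\|x\|,\|w\|\le1/\beta$.
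\end{itemize}

\begin{lemma}\label{hyp}
If $\delta=\delta(\cL)>0$, then {\rm(A)} and {\rm(B)} hold with $\alpha=\delta$ and $\beta\gtrsim\delta^{d-1}$.
\end{lemma}
\begin{proof}
Let $\ell=a\mu+b\lambda$ be a unit form. Adding $\bar aE$ to $B$ and $\bar bE$ to $A$ adds $E$ to $L_\ell$. So (A) follows from (R1).

Put $A'=L_\ell$ and $B'=L_{\ell'}$. Consider the map
\[
T:(x_0,\dots,x_{d-1})\mapsto(B'x_j-A'x_{j-1})_{j=1}^{d-1}.
\]
Its transpose is multiplication by $(\zeta B'-A')^T$ on vector polynomials in $\zeta$ of degree at most $d-2$. Let $v(\zeta)$ be such a polynomial with coefficient norm one, and let $\epsilon$ be the coefficient norm of its image. We claim that $\epsilon\gtrsim\delta^{d-1}$.

By the singular value decomposition, $v=\sum_{i=1}^{d-1}s_iv_iq_i(\zeta)$. Here the vectors $v_i$ are orthonormal, the scalar polynomials $q_i$ are orthonormal, and $s_1\ge\dots\ge s_{d-1}\ge s_d:=0$. Fix $j\le d-1$ with $s_j>0$. The image of the sum of the first $j$ terms has the coefficient matrix $GDQ$, where
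\[
G=[-A'^Tv_1,\dots,-A'^Tv_j,\ B'^Tv_1,\dots,B'^Tv_j],
\]
$D$ is diagonal with entries $s_1,\dots,s_j,s_1,\dots,s_j$, and the rows of $Q$ are the coefficients of $q_1,\dots,q_j,\zeta q_1,\dots,\zeta q_j$. Thus $\|GDQ\|\lesssim\epsilon+s_{j+1}$.

No nonzero finite-dimensional space of polynomials is invariant under multiplication by $\zeta$. Hence $Q$ has rank at least $j+1$, and $\sigma_{j+1}(Q)\gtrsim1$ by compactness. Therefore $\|G\|\lesssim(\epsilon+s_{j+1})/s_j$ on a subspace of dimension $j+1$, and a perturbation of this size lowers the rank of $G$ to at most $j-1$. Since the $v_i$ are orthonormal, it is induced by a perturbation of $\cL$ of comparable size. Both coefficients of the perturbed pencil map a $j$-dimensional space into one space of dimension $j-1$. A $(j-1)\times j$ pencil has a null vector of degree at most $j-1$, so (R2) fails. This shows that $\delta s_j\lesssim\epsilon+s_{j+1}$. Descending induction gives $1\lesssim s_1\lesssim\epsilon\,\delta^{-(d-1)}$, as claimed.

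Consequently $T(x_0,\dots,x_{d-1})=(y,0,\dots,0)$ has a solution of norm $\lesssim\delta^{-(d-1)}$. The vectors $x_j=x_w(\ell'^{\,d-1-j}\ell^{j-1})$, $1\le j\le d-1$, define a $(d-1)$-chain $w$, and $\ell'^{\,d-1}w=B'x_1=y+L_\ell x_0$. This is (B).
\end{proof}

We shall maximize the function
\[
\Phi(W)=|\det K_W|\cdot\|\adj K_W\|
\]
over $\|W\|\le1$. Only a weak form of maximality is needed. Let $W_*$ be a nonsingular frame with $\|W_*\|\le1$. A \emph{test} is a triple $\Delta_1,\Delta_2,\Delta_3$ of frames of rank at most one and norm at most one. Given a constant $\Gamma$, we say that $W_*$ \emph{passes} the test if
\[
\Phi\bigl(W_*+\tfrac13(t_1\Delta_1+t_2\Delta_2+t_3\Delta_3)\bigr)\le\Gamma\,\Phi(W_*)
\]
whenever $t_1,t_2,t_3$ are $(2d+1)$st roots of unity.

Recall that the Mahler measure $\Mah(f)$ of a polynomial $f$ is the geometric mean of $|f|$ over the unit torus. It is multiplicative, and $\Mah(f)\ge|f(0)|$. If $f$ has degree at most $k_i$ in its $i$th variable, then the sum of the moduli of its coefficients is at most $2^{\sum k_i}\Mah(f)$, see \cite{Mahl62}.

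\begin{lemma}\label{choice}
There are constants $\Gamma$ and $\varepsilon\in(0,1)$, depending only on $d$, with the following properties.
\begin{itemize}
\item[\rm(i)] If $W_*$ fails a test, then one obtains a frame $W$ with $\|W\|\le1$ and $\Phi(W)\ge2\Phi(W_*)$.
\item[\rm(ii)] If a nonsingular frame exists, then some $W_*$ passes all tests. It can be chosen real if $\cL$ is real.
\item[\rm(iii)] If $W_*$ passes the test $\Delta_1,\Delta_2,\Delta_3$ and $M=\|R_{W_*}\|$, then every frame $W=W_*+\sum t_j\Delta_j$ with $|t_j|\le\varepsilon$ satisfies
\[
\frac12\le\left|\frac{\det K_W}{\det K_{W_*}}\right|\le\frac32,\qquad \frac M3\le\|R_W\|\le3M .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta$ be a frame of rank at most $k$ with $\|\Delta\|\le1$. At most $k$ singular values of $W_*+\Delta$ exceed one, and none exceeds two. Let $G$ be the $n\times n$ matrix that halves the corresponding right singular vectors and fixes their orthogonal complement. Then $W=(W_*+\Delta)G$ has norm at most one, and $K_{W_*+\Delta}=K_W(I_d\otimes G^{-1})$. The determinant and the norm of the adjugate of $I_d\otimes G^{-1}$ are at most $2^{kd}$. Hence
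\begin{equation}\label{shrink}
\Phi(W_*+\Delta)\le4^{kd}\,\Phi(W).
\end{equation}
This proves (i) for every $\Gamma\ge2\cdot4^{3d}$. It follows that a maximizer of $\Phi$ on the unit ball passes all tests.

Suppose that $\cL$ is real. The polynomial $\det K_W$ does not vanish on all real frames, and we maximize $\Phi$ over the real unit ball. Let $\Delta$ be a complex frame of rank at most three and norm at most one. For real $|t_1|,|t_2|\le\frac12$, the real frame $t_1\operatorname{Re}\Delta+t_2\operatorname{Im}\Delta$ has rank at most six and norm at most one. On this family $\det K\cdot\adj K$ is a matrix polynomial in $t_1,t_2$ whose degree is bounded in terms of $d$. By \eqref{shrink} its norm is $\lesssim\Phi(W_*)$ on the real square. Interpolation gives a bound of the same kind at $(t_1,t_2)=(1,\mathrm i)$. So (ii) holds if $\Gamma$ is large enough.

For (iii), note that $K_{\Delta_j}$ has rank at most $d$. Hence $\det K$ and $\adj K$ have degree at most $d$ in each $t_j$. By interpolation at the roots of unity, $\Phi\lesssim\Phi(W_*)$ on the whole polydisc $|t_j|\le\frac13$. Let $\Delta=\sum t_j\Delta_j$ for a point of this polydisc, and put
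\[
\phi(t)=\frac{\det K_{W_*+t\Delta}}{\det K_{W_*}},\qquad \Xi(t)=\frac{\adj K_{W_*+t\Delta}}{\|\adj K_{W_*}\|}.
\]
These polynomials have degree at most $3d$. For unit vectors $u,v$ we have $\Mah(\phi)\,\Mah(u^*\Xi v)\lesssim1$. Since $\Mah(\phi)\ge1$, all coefficients of $\Xi$ have norm $\lesssim1$. Choosing $u,v$ with $u^*\Xi(0)v=1$, we see that the same holds for $\phi$. Therefore $|\phi(t)-1|$ and $\|\Xi(t)-\Xi(0)\|$ are at most $\frac12$ for $|t|\le3\varepsilon$, if $\varepsilon$ is small enough. This gives (iii).
\end{proof}

From now on $W_*$ is a frame that passes all tests, and $M=\|R_{W_*}\|$. A \emph{neighbour} of $W_*$ is a frame obtained by adding to it at most two rank one frames of norm at most $\varepsilon$. Let $W$ be a neighbour, $w$ a $(d-1)$-chain and $g\in\C^n$. Lemma~\ref{choice}(iii) applies to $W+t\,wg^*$ for $|t|\|w\|\|g\|\le\varepsilon$. The derivative of the inverse at $t=0$ is $-R_WK_{wg^*}R_W$. So Cauchy's estimates give, for $h\in\C^N$ and $k\le d$,
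\begin{align}
\bigl\|R_W\bigl((g^*R_Wh)\,w\bigr)\bigr\|&\lesssim M\,\|g\|\|h\|\|w\|,\label{flanders}\\
\Bigl|\text{coefficient of $t^k$ in }\frac{\det K_{W+twg^*}}{\det K_W}\Bigr|&\lesssim(\|w\|\|g\|)^k.\label{detcoef}
\end{align}
The left side of \eqref{flanders} contains the inverse twice, but the bound is linear in $M$. This is the gain that comes from the adjugate.

\subsection{Controllability of the chosen frame}\label{seccontr}

For a frame $W$ we write $\ell'^{\,d-1}W$ for the $N\times n$ matrix $e\mapsto\ell'^{\,d-1}(We)$. For $B=I$, the next lemma bounds the distance to uncontrollability \cite{Eisi84} of the pair $(A,H_0)$.

\begin{lemma}\label{contr}
Assume {\rm(A)} and {\rm(B)}. Then for every unit $\ell$,
\[
\gamma:=\sigma_N\bigl(\,[\,L_\ell,\ \ell'^{\,d-1}W_*\,]\,\bigr)\gtrsim\alpha^{d+1}\beta .
\]
\end{lemma}
\begin{proof}
We may assume that $\gamma\le c\,\alpha\beta$, where $c$ is a small constant depending on $d$. Take a unit vector $y$ with $\|y^*L_\ell\|\le\gamma$ and $\|y^*\ell'^{\,d-1}W_*\|\le\gamma$. Multiplying the identity in (B) by $y^*$ and normalizing, we get a $(d-1)$-chain $v$ with
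\[
\|v\|=1,\qquad b:=|y^*(\ell'^{\,d-1}v)|\ge\beta/2 .
\]
In this proof we identify a form $\sum q_j\ell'^{\,k-j}\ell^j$ with the polynomial $q(\zeta)=\sum q_j\zeta^j$. Multiplication by $\ell'$ then becomes an inclusion, and multiplication by $\ell$ becomes multiplication by $\zeta$. For $q\in\cS_{d-1}$ and any $(d-1)$-chain $w$,
\[
qw=q(0)\,\ell'^{\,d-1}w+L_\ell\,x_w\bigl((q-q(0))/\zeta\bigr).
\]
Consequently
\begin{equation}\label{eval}
|y^*(qw)-q(0)\,y^*(\ell'^{\,d-1}w)|\lesssim\gamma\|q\|\|w\|.
\end{equation}

\emph{Step 1. If $W$ is a neighbour with $\|y^*K_W\|\lesssim\gamma/\alpha$, then for every unit $h$}
\begin{equation}\label{small}
\|(R_Wh)(0)\|\lesssim\frac{\gamma M}{\alpha\beta}.
\end{equation}
Let $g$ be a unit vector in the direction of $(R_Wh)(0)$, and let $q=g^*R_Wh$. Then $\|q\|\le3M$, and \eqref{flanders} gives
\[
|y^*(qv)|=|y^*K_W\,R_W(qv)|\lesssim\gamma M/\alpha .
\]
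By \eqref{eval}, $|q(0)|\,b\lesssim\gamma M/\alpha$. This is \eqref{small}.

\emph{Step 2. A neighbour with a chain that can be extended.}
Let $\mathcal H$ be the span of the $N-n$ leading left singular vectors of $L_\ell$. It has codimension $n$. So there are $e\in\C^n$ and $\tau\in\C$ with $\max(\|e\|,|\tau|)=1$ such that $\ell'^{\,d-1}(W_*e+\tau v)\in\mathcal H$. By (A),
\[
\ell'^{\,d-1}(W_*e+\tau v)=L_\ell x_0,\qquad\|x_0\|\lesssim1/\alpha .
\]
Multiplication by $y^*$ gives $|\tau|b\lesssim\gamma/\alpha$, and thus $|\tau|\lesssim c$. If $c$ is small enough, then $|\tau|\le\varepsilon$ and $\|e\|=1$. So $W_1=W_*+\tau ve^*$ is a neighbour. We write $K_1,X_1,R_1$ for its maps. Regarding $e$ as a constant polynomial, we have
\[
K_1e=L_\ell x_0 .
\]
Moreover $\|y^*\ell'^{\,d-1}W_1\|\le\gamma+|\tau|b\lesssim\gamma/\alpha$. By \eqref{eval}, $\|y^*K_1\|\lesssim\gamma/\alpha$.

\emph{Step 3. A family of bounded chains.}
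Define the vector polynomials
\[
\rho=R_1L_{\ell'}x_0,\qquad p(\zeta)=e-\zeta\rho(\zeta).
\]
For $\omega\in\C$, let $\Psi_\omega:\cS_{d-1}\to\cS_{d-1}^n$ be the B\'ezoutian map
\[
(\Psi_\omega q)(\zeta)=\frac{p(\omega)q(\zeta)-p(\zeta)q(\omega)}{\zeta-\omega}.
\]
For $\deg q\le d-2$ put $a_q=\Psi_\omega q-q(\omega)\rho$. Then
\[
\Psi_\omega(\zeta q)=\zeta\,\Psi_\omega q+q(\omega)p=\zeta a_q+q(\omega)e .
\]
In particular $\deg a_q\le d-2$. Define
\[
h(q)=K_1\Psi_\omega q,\qquad x(q)=X_1a_q+q(\omega)x_0 .
\]
For $\deg q\le d-2$ we have
\[
L_{\ell'}x(q)=K_1(a_q+q(\omega)\rho)=h(q),\qquad L_\ell x(q)=K_1(\zeta a_q+q(\omega)e)=h(\zeta q).
\]
So $w_\omega=(x,h)$ is a $(d-1)$-chain, and for $f\in\C^n$,
\begin{equation}\label{factor}
K_{W_1+tw_\omega f^*}=K_1(I+t\,\Psi_\omega f^*),
\end{equation}
where $\Psi_\omega f^*$ denotes the map $a\mapsto\Psi_\omega(f^*a)$.

For $\omega=0$ we have $a_q=e\,(q-q(0))/\zeta$, which does not involve $\rho$. Since $h$ is determined by $x$, it follows that $\|w_0\|\lesssim1/\alpha$. Let $f^*e=1$ and $\|f\|\le2$. The $d\times d$ matrix of $f^*\Psi_0$ has the coefficients of $f^*\rho$ in its first column, ones on the superdiagonal, and zeros elsewhere. Hence
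\[
\det(I-t\,\Psi_0f^*)=\det(I_d-t\,f^*\Psi_0)=1-t\,f^*\rho(t).
\]
By \eqref{detcoef} and \eqref{factor}, the coefficients of $f^*\rho$ are $\lesssim\alpha^{-d}$. We take $f=e$, and then $f=e+e'$, where $e'\perp e$ is a unit vector in the direction of the component orthogonal to $e$ of a coefficient of $\rho$. This gives $\|\rho\|\lesssim\alpha^{-d}$. Therefore
\begin{equation}\label{psib}
\|p(\omega)\|,\ \|\Psi_\omega\|,\ \|w_\omega\|\lesssim\alpha^{-d}\qquad\text{for }|\omega|=1 .
\end{equation}

\emph{Step 4. Conclusion.}
Take a unit vector $h$ with $\|R_1h\|\ge M/3$. By Parseval's identity there are a $d$th root of unity $\omega$ and a unit vector $f$ with $|f^*(R_1h)(\omega)|\gtrsim M$. Let $t=c'\alpha^d$ and $W_2=W_1+t\,w_\omega f^*$, where $c'>0$ is a small constant depending on $d$. By \eqref{psib} and \eqref{factor}, $W_2$ is a neighbour and $\|y^*K_{W_2}\|\lesssim\gamma/\alpha$. With $q=f^*R_{W_2}h$, the identity \eqref{factor} gives
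\begin{equation}\label{two}
R_1h=R_{W_2}h+t\,\Psi_\omega q .
\end{equation}
The last term has norm $\lesssim c'M$. So $|q(\omega)|\gtrsim M$ if $c'$ is small enough.

Now evaluate \eqref{two} at $\zeta=0$, using
\[
(\Psi_\omega q)(0)=\bigl(e\,q(\omega)-p(\omega)q(0)\bigr)/\omega .
\]
Step~1 applies to both $W_1$ and $W_2$. Together with \eqref{psib} it yields
\[
\alpha^dM\lesssim t\,|q(\omega)|\le\|(R_1h)(0)\|+\|(R_{W_2}h)(0)\|+t\,\|p(\omega)\|\,|q(0)|\lesssim\frac{\gamma M}{\alpha\beta}.
\]
Dividing by $M$ finishes the proof.
\end{proof}

\subsection{Bound on the norm of the inverse}\label{secbound}

The estimate \eqref{flanders} says that $R_{W_*}$ is bounded on the multiples of a certain form $s$. Lemma~\ref{contr} allows us to divide any vector by $s$ with a controlled remainder. Together these facts bound $R_{W_*}$ everywhere.

\begin{theorem}\label{frame}
Let $\|\cL\|\le1$, assume {\rm(A)} and {\rm(B)}, and suppose that a nonsingular frame exists. Then there is a frame $W_*$, real if $\cL$ is real, such that
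\[
\|W_*\|\le1,\qquad\|R_{W_*}\|\lesssim(\alpha^{d+1}\beta)^{-(d-1)} .
\]
\end{theorem}
\begin{proof}
Take $W_*$ from Lemma~\ref{choice}(ii), write $R=R_{W_*}$, and put $\gamma_0=\alpha^{d+1}\beta$. Choose unit vectors $h$ and $g$ such that $\|Rh\|=M$ and the form $s=g^*Rh/M$ has norm at least $d^{-1/2}$. By \eqref{flanders},
\begin{equation}\label{ann}
\|R(sw)\|\lesssim\|w\|\qquad\text{for every $(d-1)$-chain }w .
\end{equation}
Write $s=s_0\,\ell_1\cdots\ell_{d-1}$ with unit linear forms $\ell_k$. Then $|s_0|\gtrsim1$.

Starting from the $0$-chain $v_0=h$, we construct $k$-chains $v_k$ and vectors $e_k\in\C^n$, for $k=1,\dots,d-1$, such that
\begin{equation}\label{division}
v_{k-1}=\ell_k'^{\,d-k}W_*e_k+\ell_kv_k,\qquad\|e_k\|,\|v_k\|\lesssim\|v_{k-1}\|/\gamma_0 .
\end{equation}
Put $\ell=\ell_k$. By Lemma~\ref{contr} we can solve
\[
\ell'^{\,k-1}v_{k-1}=L_\ell x+\ell'^{\,d-1}W_*e_k,\qquad\|x\|,\|e_k\|\lesssim\|v_{k-1}\|/\gamma_0 .
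\]
The $(k-1)$-chain $u=v_{k-1}-\ell'^{\,d-k}W_*e_k$ then satisfies $h_u(\ell'^{\,k-1})=L_\ell x$. Define $v_k$ by
\[
x_{v_k}(\ell q)=x_u(q),\quad x_{v_k}(\ell'^{\,k-1})=x,\quad h_{v_k}(\ell q)=h_u(q),\quad h_{v_k}(\ell'^{\,k})=L_{\ell'}x .
\]
The chain relation holds on the multiples of $\ell$ because $u$ is a chain. It holds on $\ell'^{\,k-1}$ by the choice of $x$. Since $\ell v_k=u$, we have \eqref{division}.

Substituting the relations \eqref{division} into one another, we obtain
\[
h=K_{W_*}\Bigl(\sum_{k=1}^{d-1}\ell_1\cdots\ell_{k-1}\,\ell_k'^{\,d-k}e_k\Bigr)+s_0^{-1}s\,v_{d-1}.
\]
Applying $R$ and using \eqref{ann} gives $M=\|Rh\|\lesssim\gamma_0^{-(d-1)}$.
\end{proof}

\subsection{Construction of the transformation matrices}\label{sectr}

Suppose that $U_2\cL V=\Lambda$ with $V$ nonsingular. Let $Y$ consist of the last $N-n$ columns of the coefficient of $\lambda$ in $\cL V$. Then $U_2Y=I$. If $U_1$ is any $m\times r$ matrix of full rank with $U_1Y=0$, then
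\begin{equation}\label{complete}
U=\begin{bmatrix}U_1\\U_2\end{bmatrix}\ \text{ is nonsingular and }\ U\cL V=\cC_P,
\end{equation}
where the coefficients of $P$ are the blocks of $U_1\cL V$. In particular, $\cL$ is recoverable.

\begin{proof}[Proof of Theorem \ref{main}{\rm(a)}]
Since $\cL$ is recoverable, a nonsingular frame exists. Lemma~\ref{hyp} and Theorem~\ref{frame} give a frame with $\|W_*\|\le1$ and $1\lesssim M\lesssim\delta^{-2d(d-1)}$. Define $U_2$ and $V=Z^{-1}$ by \eqref{dict}. Then $\|U_2\|,\|V^{-1}\|\lesssim1$ and $\|Y\|\le\|V\|=M$. In \eqref{complete} choose $U_1$ with orthonormal rows. Then $\|U\|\lesssim1$ and $\|P\|\le M$. Direct multiplication shows that
\[
U^{-1}=[\,(I-YU_2)U_1^*,\ \ Y\,],
\]
so $\|U^{-1}\|\lesssim M$. If $\cL$ and $W_*$ are real, then all these matrices can be taken real.
\end{proof}

For the converse we need the local result in the spectral norm. We include its short proof, cf.\ \cite{DLPV18}.

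\begin{lemma}\label{local}
There is $c_0>0$, depending only on $d$, such that for every pencil $\mathcal F$ with $\|\mathcal F\|\le c_0$ we have $S(\Lambda+\mathcal F)V=\Lambda$, where $\|S-I\|,\|V-I\|\lesssim\|\mathcal F\|$.
\end{lemma}
\begin{proof}
Write $(\Lambda+\mathcal F)^T=\lambda B-A$. We look for $X_1,\dots,X_{d-1}$ with $AX_j=BX_{j+1}$ for $1\le j\le d-2$. There is no condition if $d=2$. For $\mathcal F=0$ this linear system has the matrix $T_0\otimes I_n$, where $T_0$ is $d(d-2)\times(d-1)^2$ and depends only on $d$. For $n=1$ the system says that polynomials $x_j$ of degree at most $d-2$ satisfy $x_{j+1}=\zeta x_j$. So $T_0$ has a one-dimensional kernel and is surjective.

The perturbed system has the matrix $T_0\otimes I_n+O(\|\mathcal F\|)$ in the spectral norm. For small $c_0$ it therefore has a right inverse of norm $\lesssim1$. Hence it has a solution within $O(\|\mathcal F\|)$ of the unperturbed solution, for which both matrices in \eqref{dict} are identities. Now \eqref{dict} gives $S$ and $V^{-1}$.
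\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(b)}]
Let $U_2$ consist of the last $N-n$ rows of $U$. If $\|U\|\|V\|\|\cE\|\le c_0$, then $U_2(\cL+\cE)V=\Lambda+\mathcal F$ with $\|\mathcal F\|\le c_0$. By Lemma~\ref{local} and \eqref{complete}, $\cL+\cE$ is recoverable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{global}]
Put $\cL=\cC_P+\cE$. Then $0<\delta\le\|\cL\|\lesssim1+\theta$. Let $c_1\le c_0$ be a small constant depending on $d$. If $\|\cE\|\le c_1$, apply Lemma~\ref{local} to the last $N-n$ rows of $\cL$. In \eqref{complete} take $U_2=[\,0\ \ S\,]$ and $U_1=[\,I_m\ \ 0\,](I-YU_2)$. The first $m$ rows of $Y$ have norm $\lesssim\|\cE\|$. So $U^{\pm1}-I$, $V^{\pm1}-I$ and $E$ all have norm $\lesssim\|\cE\|$. If $\|\cE\|>c_1$, apply Theorem~\ref{main}(a) to $\cL/\|\cL\|$ and divide the resulting $U$ by $\|\cL\|$. This bounds $\|U^{\pm1}\|$, $\|V^{\pm1}\|$ and $\|P+E\|$ by $C\delta^{-2d(d-1)}$, which suffices because $\|\cE\|>c_1$.
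\end{proof}

\subsection{Reduction algorithm}\label{secalg}

The proofs above do not need a global maximizer. Up to normalization of the rank one frames, they invoke only the following tests, where omitted entries are zero. For each of the $d-1$ factors of $s$, Lemma~\ref{contr} uses
\begin{itemize}
\item $(ve^*)$ in Step~2;
\item $(ve^*,\,w_0f^*)$ in Step~3, for at most $d+1$ vectors $f$;
\item $(ve^*,\,vg^*)$ and $(ve^*,\,w_\omega f^*,\,vg^*)$ in Step~4, each for the single vector $g$ that Step~1 prescribes.
\end{itemize}
Theorem~\ref{frame} uses one more test, $(v_{d-1}g^*)$. Each of these frames is obtained from $W_*$ by singular value decompositions and linear solves, once the preceding tests are passed and $s$ is factored.

\begin{algorithm}\label{alg}
Let $d$ be fixed, and let $\nu$ be the dimension of the space of complex frames.
\begin{itemize}
\item[] Input: A pencil $\cL$ with $\|\cL\|\le1$, and a number $\delta_1$ with $0<\delta_1\le\delta(\cL)$.
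\item[] Initiation: Take $\alpha$ and $\beta$ from Lemma~\ref{hyp}, with $\delta_1$ in place of $\delta$. Choose the coordinates of $W_*$, with respect to an orthonormal basis of chains, independently and uniformly on the circle of radius $\nu^{-1/2}$.
\item[] Computation: Carry out the constructions in the proofs of Lemma~\ref{contr} and Theorem~\ref{frame}, and perform the tests listed above. As soon as a test fails, replace $W_*$ as in Lemma~\ref{choice}(i) and start a new iteration.
\item[] Output: The matrices $U,V$ and the polynomial $P$ of Section~\ref{sectr}.
\end{itemize}
\end{algorithm}

\begin{theorem}
In exact arithmetic, Algorithm~\ref{alg} stops with probability one. Its output is complex and satisfies the bounds of Theorem~\ref{main}{\rm(a)} with $\delta_1$ in place of $\delta$. The expected number of iterations is at most $1+2dNr+N\log_2(Nr)$. Each iteration factors one scalar form of degree $d-1$ and performs $\lesssim1$ standard operations (products, determinants, linear solves and singular value decompositions) on matrices of order $\lesssim N+r$.
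\end{theorem}
\begin{proof}
Only the number of iterations needs a proof. We have $\nu\le Nr$, and the initial frame has norm at most one. Let $\Phi_{\max}$ be the maximum of $\Phi$ on the unit ball. For suitable unit vectors $u_1,u_2$, the polynomial $f(W)=\det K_W\cdot u_1^*(\adj K_W)u_2$ has modulus $\Phi_{\max}$ at a maximizer. It is homogeneous of degree $2N-1$, and has degree at most $2d$ in each coordinate. So $\Phi_{\max}\le2^{2d\nu}\Mah(f)$. Since $\Phi\ge|f|$, the initial frame is nonsingular with probability one, and
\[
\mathbb E\log_2\Phi(W_*)\ge\log_2\Mah(f)-N\log_2\nu .
\]
Every iteration except the last one at least doubles $\Phi$.
\end{proof}

\section{Monic polynomials and examples}

For monic polynomials the hypothesis reduces to a condition on singular values, and the exponent improves. For an $N\times N$ matrix $A$ put
\[
\delta_0(A)=\min_{z\in\C}\sigma_{N-n}(A-zI).
\]
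This is the distance from $A$ to the matrices that have an eigenvalue of geometric multiplicity greater than $n$. For an $N\times n$ matrix $F$ put $K(F)=[F,AF,\dots,A^{d-1}F]$. If $K=K(F)$ is nonsingular, then $K^{-1}AK$ is a block companion matrix of a monic polynomial of degree $d$.

\begin{theorem}\label{monic}
Let $N=nd$, $\|A\|\le1$ and $\delta_0=\delta_0(A)>0$. Then
\[
\delta_0^{-1}\lesssim\inf_F\kappa(K(F))\lesssim\delta_0^{-(d^2-1)} .
\]
If $A$ is real, the infimum may be taken over real $F$.
\end{theorem}
\begin{proof}
The first $N-n$ columns of $K^{-1}(A-zI)K$ are $[\,0\ \ I\,]^T-z[\,I\ \ 0\,]^T$. The smallest singular value of this matrix is $\gtrsim1$ uniformly in $z$. This gives the lower bound.

For the upper bound take $\cL=\lambda I-A^T$, so that $B=I$. Let $\ell=a\mu+b\lambda$ be a unit form. If $|b|\ge\frac13$, then $\sigma_{N-n}(L_\ell)\ge\delta_0/3$. Otherwise $\sigma_N(L_\ell)\ge|a|-|b|\ge\frac12$. So (A) holds with $\alpha=\delta_0/3$.

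Next, write $\mu^{d-1}=\ell q+q_0\ell'^{\,d-1}$ with $\|q\|,|q_0|\lesssim1$. Applying this to the chain $w$ with $h_j=A^jy$ gives $y=L_\ell x_w(q)+\ell'^{\,d-1}(q_0w)$. So (B) holds with $\beta\gtrsim1$.

If some $K(F)$ is nonsingular, Theorem~\ref{frame} gives $F$ with $\|F\|\le1$ and $\|K(F)^{-1}\|\lesssim\delta_0^{-(d^2-1)}$. The matrices $A$ for which some $K(F)$ is nonsingular are dense, and $\delta_0$ is continuous. So the general case follows by passing to a limit.
\end{proof}

In the quadratic case the determinant alone suffices, and it gives a sharp result. For self-adjoint and normal operators, related comparisons of commutators with $A-zI$ appear in \cite{BeSu12,BeBS23}.

\begin{theorem}\label{quad}
For every $A\in\C^{2n\times2n}$ there are $z\in\C$ and a unitary matrix $Q$ such that the lower left $n\times n$ block $H$ of $Q^*AQ$ satisfies
\[
\sigma_k(H)\le\sigma_k(A-zI)\le8\,\sigma_k(H),\qquad k=1,\dots,n .
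\]
In particular, for $d=2$ and complex $F$, the upper bound in Theorem~\ref{monic} holds with $\delta_0^{-1}$.
\end{theorem}
\begin{proof}
The left inequality holds for all $Q$ and $z$. Choose $Q$ that maximizes $|\det H|$. By density and compactness we may assume that the maximum is positive. Write
\[
Q^*AQ-zI=\begin{bmatrix}A_{11}&A_{12}\\H&A_{22}\end{bmatrix},
\]
with $z$ to be chosen later. Comparing the span of the first $n$ columns of $Q$ with the graph of an $n\times n$ matrix $X$ over it, we get
\[
|\det(H+A_{22}X-XA_{11}-XA_{12}X)|\le|\det H|\det(I+X^*X).
\]
Put $c=H^{-1}$ and expand the logarithms at $X=0$. The first order terms give $cA_{22}=A_{11}c=:a$. With $b=aHa-A_{12}$, the second order terms give
\[
|\tr(aXaX-bXcX)|\le\|X\|_F^2 .
\]
We polarize this inequality at $X=x_0y_1^*$ and $X=x_1y_0^*$, where $x_i,y_i$ are unit vectors. Writing $a_i=y_i^*ax_i$, and similarly $b_i$ and $c_i$, we obtain
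\begin{equation}\label{disc}
|a_0a_1-\tfrac12(b_0c_1+b_1c_0)|\le1 .
\end{equation}

Let $\sigma=\sigma_n(H)$, and choose $x_0,y_0$ with $c_0=1/\sigma$. A change of $z$ adds a multiple of $c$ to $a$, so we can choose $z$ such that $a_0=0$. Taking $(x_1,y_1)=(x_0,y_0)$ in \eqref{disc} gives $|b_0|\le\sigma$. Taking arbitrary $x_1,y_1$ then gives $\|b\|\le3\sigma$. Finally, \eqref{disc} with two equal arbitrary pairs gives $\|a\|^2\le1+\|b\|\|c\|\le4$. Since
\[
Q^*AQ-zI=\begin{bmatrix}a\\I\end{bmatrix}H\begin{bmatrix}I&a\end{bmatrix}-\begin{bmatrix}0&b\\0&0\end{bmatrix},
\]
we conclude that $\sigma_k(A-zI)\le5\sigma_k(H)+3\sigma\le8\sigma_k(H)$.

For the last statement let $F$ consist of the first $n$ columns of $Q$. Then $Q^*K(F)$ is block upper triangular with diagonal blocks $I$ and $H$, and $\sigma_n(H)\ge\delta_0/8$.
\end{proof}

The following examples show the limits of these results. In them $J$ is the $d\times d$ matrix with ones on the subdiagonal and zeros elsewhere.

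\begin{example}[The exponent is at least $d-1$]
Let $\cL=\lambda I-\epsilon J\otimes I_n$ with $0<\epsilon\le1$. For $\epsilon=1$ this is the companion form of $\lambda^dI_n$, so $\delta(\cL)\gtrsim1$ by Theorem~\ref{main}(b). Rescaling the constant coefficient of a pencil preserves recoverability. Hence $\epsilon\lesssim\delta(\cL)\le\epsilon$ for all $\epsilon$, where the upper bound holds because $\lambda I$ violates (R1). Every frame has $X_1=H_0$ and $\|H_{d-1}\|\le\epsilon^{d-1}\|H_0\|$. By \eqref{dict}, every solution of \eqref{goal} satisfies
\[
\|U\|\|V\|\ge\|X_1\|/\|H_{d-1}\|\ge\epsilon^{-(d-1)}\gtrsim\delta(\cL)^{-(d-1)} .
\]
Thus the exponents in Theorems~\ref{main} and~\ref{monic} cannot be lowered below $d-1$.
\end{example}

\begin{example}[A random choice does not suffice]\label{exrandom}
Let $A=J\otimes I_n$. Then $\delta_0(A)\gtrsim1$, and $K(F)=I$ for a suitable $F$. For any $F$, the only nonzero block in the last block column of $K(F)$ is the first $n\times n$ block $F_1$ of $F$. So $\kappa(K(F))\ge\kappa(F_1)$. For a Gaussian matrix $F$ the latter is typically of order $n$ \cite{Edel88}.
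\end{example}

\begin{example}[Normal matrices]
Let $A$ be normal with $\|A\|\le1$ and $\delta_0=\delta_0(A)>0$. Join two eigenvalues, counted with multiplicity, if they are at distance less than $\delta_0$. This graph has $nd$ vertices and maximal degree at most $n-1$. By the Hajnal--Szemer\'edi theorem \cite{HaSz70}, its vertices split into $n$ independent sets of size $d$. Let each column of $F$ be the sum of the orthonormal eigenvectors of one such set. Up to unitary factors, $K(F)$ is then a direct sum of Vandermonde matrices, and $\kappa(K(F))\lesssim\delta_0^{-(d-1)}$. So Theorem~\ref{monic} may be viewed as an analogue of this colouring theorem for matrices that need not have a basis of eigenvectors.
\end{example}

\section{Future work}

We have not determined the best exponent in Theorem~\ref{main}. It lies between $d-1$ and $2d(d-1)$, and the lower value is the correct one in the complex monic quadratic case and for complex normal matrices. The constants in our proofs grow quickly with $d$, and Algorithm~\ref{alg} is analyzed in exact arithmetic only. A practical version, perhaps combined with the local iteration of \cite{Dmyt20}, remains to be developed. It would also be of interest to have global bounds of this kind for the other block Kronecker linearizations \cite{DLPV18}, and for structured pencils under congruence.

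\end{document}
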